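# A Density Phase Transition in Decentralized Adaptive Filtering for Sensor Activation

Claude

*Autonomous unpublished manuscript*

**Abstract**—In the regret tracking algorithm of Krishnamurthy, Maskery and Yin, a sensor decides whether to sleep without knowing how many sensors share its cluster. We ask whether adding sensors can prevent the network from settling. We consider $L$ weakly coupled clusters of $m$ identical sensors that observe their utilities exactly, with any fixed step size and with inertia $\mu$. If $m/\mu$ is below a constant, the network settles in $O(\mu\log(\mu L))$ expected rounds on every cluster graph of bounded degree. Suppose instead that $\mu$ and $m/\mu$ exceed suitable constants and that target intensities fluctuate. Then, with probability close to one, putting one sensor to sleep in a large settled ring of clusters starts a chain of wake-up surges that lasts at least $\mu e^{L}$ rounds. Once the chain has spread, the ring's activity exceeds that of every correlated equilibrium by a factor $\Omega(\sqrt{m/\mu})$. On a square grid with wraparound, the chain lasts at least $\mu e^{\sqrt L}$ rounds. Scaling only the wake-up probability by the cluster size gives logarithmic settling time at every density.

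**Index Terms**—Adaptive filter, correlated equilibrium, phase transition, regret matching, sensor activation, settling time.

## I. INTRODUCTION

An unattended ground sensor network is deployed densely so that most nodes can sleep and any active node can be replaced. In the activation scheme of Krishnamurthy, Maskery and Yin [1], each node runs a constant step size version of regret matching [2]. Its utility depends on the number of active nodes in its own cluster and on the number in neighboring clusters. The analysis in [1] fixes the network and lets the step size tend to zero. That paper also observes that the filters tend to freeze when targets persist, and it proposes a timer that makes active nodes rest.

The question of this paper is the following. *If a settled network loses one active sensor, how does the time needed to settle again depend on the number of spare sensors?*

One expects spares to help. However, the spares in a cluster have nearly equal regrets, so they answer a vacancy together. The resulting surge drives the active sensors of adjacent clusters to sleep. When it fades, those clusters have vacancies of their own. We show that this chain reaction dies out at low density and sustains itself at high density.

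Our main results, for the model of Section II, are as follows.

- If the cluster size $m$ is at most a small multiple of the inertia $\mu$, the settling time is logarithmic in the number of clusters (Theorem 3.1).
- If $\mu$ is large and $m$ is at least a large multiple of $\mu$, one dropout unsettles a ring or toroidal grid for a time exponential in its side length (Theorem 3.2). This holds for every fixed step size, with no upper limit on $m$. The critical cluster size is therefore of order $\mu$.
- On a dense ring, the ratio of the network's activity to that of any correlated equilibrium grows without bound with $m/\mu$.
- Dividing the wake-up probability by a multiple of $m$ removes the slow phase.

Is the game itself difficult? It is not. Its pure equilibria are the profiles with exactly $k$ active sensors in each cluster, and every profile is at most $mL$ better responses away from one of them. The delay comes from simultaneous adaptation.

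Marden, Arslan and Shamma [3] proved almost sure convergence of a related regret rule with fading memory in weakly acyclic games. Penna and Viennot [4] bounded the convergence time of memoryless lazy better responses in terms of the revision probability and the degree. The principle that revision probabilities should scale inversely with the degree appears in their work. Giakkoupis and Ziccardi [5] studied a memoryless rule in which a single active neighbor makes a node redundant. On $n$ nodes of maximum degree $\Delta$, it settles in $O(\Delta\log n)$ rounds, although some graphs require polynomial time [6]. That strongly coupled model thus has no exponential phase. Transitions driven by simultaneous updating have been observed [7] and proved [8] for particular cellular automata. We know of no earlier result of this kind for regret tracking.

Our proof of survival uses a block construction in the spirit of [9] and Toom's contour argument [10], in the cycle form of [11]. The passage to a finite torus follows an idea of [12]. The main new work is to show that the filters, with their real-valued memories, transmit surges with an error rate that is small uniformly in $m$ and $\mu$.

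The paper is organized as follows. Section II gives the model. Section III states both theorems and proves the first. Section IV proves the second, and Section V concludes. The Appendix bounds the probability of local errors.

## II. DECENTRALIZED ACTIVATION IN WEAKLY COUPLED CLUSTERS

### A. Activation Utility

The clusters are the vertices of a graph with $L$ vertices and maximum degree at most $D$. Each cluster contains $m$ sensors. In round $t$, sensor $i$ is active ($a_i(t)=1$) or asleep ($a_i(t)=0$). Let $N_z(t)$ be the number of active sensors in cluster $z$, and let $Y_z(t)$ be the total number in adjacent clusters.

Sleeping has utility zero. For a sensor $i$ of cluster $z$, being active has utility
$$g_i(t)=g\big(N_z(t)-a_i(t),\,Y_z(t),\,\xi_z(t)\big).\tag{1}$$
Here $\xi_z(t)$ is the intensity of the target watched by $z$. The intensities are i.i.d. over clusters and rounds, and are drawn after the round's actions are chosen. Every sensor, active or asleep, learns $g_i(t)$ exactly.

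We use the following conditions, in which $\beta>0$, $1\le k\le m$, and $q$ is a nonincreasing integer-valued *quota*.

- **(C1)** $g(x,y,\xi)\in[\beta,1]$ if $x<q(y)$, and $g(x,y,\xi)\in[-1,-\beta]$ if $x\ge q(y)$.
- **(C2)** $q(y)=k$ for $y\le Dk$, and there is an integer $\theta$ with $q(y)=0$ for $y\ge\theta$.
- **(C3)** If $x<q(y)$, the random variable $g(x,y,\xi)$ has a density bounded by $f$.

Condition (C2) is what we mean by weak coupling. Normal activity next door leaves a cluster's quota unchanged, while heavy activity makes reporting unprofitable. An example with $D\le4$, $k=1$ and $\theta=5$ is
$$g(x,y,\xi)=3^{-x}\,\frac{\xi}{1+x+y}-0.183,\qquad \xi\ \text{uniform on }[0.95,1.05].$$
As in [1], this is a success probability times a marginal value of information, less an energy cost.

### B. The Adaptive Filter

**Algorithm 2.1 (Regret Tracking):** Fix a step size $\varepsilon\in(0,1]$ and inertias $\mu,\nu\ge2$. Initial actions are arbitrary, and initial regrets lie in $[-1,1]$. In each round, each sensor does the following.

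1) *Regret update:*
$$u_i(t)=(1-\varepsilon)u_i(t-1)+\varepsilon(1-a_i(t))g_i(t),$$
$$v_i(t)=(1-\varepsilon)v_i(t-1)-\varepsilon a_i(t)g_i(t).$$
2) *Action update:* If asleep, wake with probability $u_i(t)^+/\mu$. If active, go to sleep with probability $v_i(t)^+/\nu$.

The algorithm of [1] is the case $\nu=\mu$. We call $\lambda=m/\mu$ the *density*.

The passage from round $t$ to round $t+1$ is *step* $t$. A sensor switches when a fresh uniform coin falls below its switching probability. The history through the regret update of round $t$ is $\mathcal F_t$. The *settling time* $T$ is the first round from which play remains at one pure Nash equilibrium forever.

Call $z$ *short* if $N_z<q(Y_z)$ and *crowded* if $N_z>q(Y_z)$. At time $t$, the *recent rounds* are $t-\tau+1,\dots,t$, where $\tau\ge1$ is the least integer with $(1-\varepsilon)^\tau\le\varepsilon\beta/4$. The *recent steps* are the steps between these rounds.

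**Lemma 2.1:** Assume (C1).

a) If $z$ is not short in any recent round, none of its sensors wakes at step $t$.

b) If $z$ is not crowded in any recent round, none of its sensors goes to sleep at step $t$.

c) If $z$ is short and its sensor $i$ is asleep in all recent rounds, then $u_i(t)\ge\beta/2$. If $z$ is crowded and $i$ is active in all recent rounds, then $v_i(t)\ge\beta/2$.

*Proof:* A sleeping sensor has $g_i>0$ exactly when its cluster is short. An active sensor has $g_i<0$ exactly when its cluster is crowded. In a) and b), the relevant regret is therefore at most $(1-\varepsilon)^\tau-\varepsilon\beta<0$. In c), it is at least $\beta-2(1-\varepsilon)^\tau$. ∎

### C. What Does an Equilibrium Cost?

**Proposition 2.2:** Assume (C1) and (C2).

1) The pure Nash equilibria are the profiles with $N_z=k$ for all $z$.

2) Every correlated equilibrium of the game with mean utilities has $\mathbb E N_z\le k+k/\beta$ for all $z$.

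3) From every initial state, $\mathbb E T\le e^{C'L}$, where $C'$ does not depend on $L$.

*Proof:* At a pure equilibrium no cluster is crowded. Hence all counts are at most $k$ and all quotas equal $k$. No cluster is short either, so all counts equal $k$. The converse is immediate.

In a correlated equilibrium, no sensor gains by always sleeping, so $\mathbb E\sum_{i\in z}a_ig_i\ge0$. The sum is at most $k$ when $N_z\le k$, and at most $-\beta N_z$ otherwise. This gives 2).

For 3), use the inertia argument of [3]. Prescribe $m+k+1$ stages of $\tau$ rounds, with a constant profile in each stage. After each of the first $m$ stages, one sensor goes to sleep in every cluster with $N_z>k$. After each of the next $k$ stages, one sensor wakes in every cluster with $N_z<k$. By Lemma 2.1, this schedule has probability at least $e^{-O(L)}$ from any state, and it freezes the network. ∎

## III. SETTLING TIME OF ALGORITHM 2.1

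From now on, $C$ and $\kappa$ denote positive constants that may change between occurrences. They depend only on $\varepsilon$, $D$ and the constants in (C1)–(C3). In particular, they do not depend on $m,\mu,\nu$ or $L$.

### A. Sparse Clusters

**Theorem 3.1:** Assume (C1) and (C2). There is $\lambda_0\in(0,1/2]$, depending only on $\varepsilon,\beta,k,D$, such that if $\lambda\le\lambda_0$, then on every cluster graph of maximum degree at most $D$ and from every initial state,
$$\mathbb E T\le CH\ln(HmL),\qquad H=\nu+1/\lambda.$$

*Interpretation of Theorem 3.1:* For $\nu=\mu$, the bound is $O(\mu\log(\mu L))$. The theorem also gives a design rule. With $\mu=m/\lambda_0$ and $\nu=2$, the settling time is $O(\log(2mL))$ at every cluster size. A sensor needs to know the size of its own cluster, but not that of the network.

*Proof:* For a given cluster, put $A=(N-k)^+$ and $B=(k-N)^+$. Let $W$ sensors wake and $S$ sensors go to sleep at a step, and apply the wake-ups first. They increase $A$ by $A^\uparrow$ and decrease $B$ by $B^\downarrow$. The sleeps then decrease $A$ by $A^\downarrow$ and increase $B$ by $B^\uparrow$.

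We prove four estimates for $t\ge\tau$, with expectations conditional on $\mathcal F_t$. Since $W$ is a sum of independent indicators with $\mathbb EW\le\lambda\le1$, we have $\mathbb P(W\ge1)\ge\mathbb EW/2$.

*i) Creation of surplus.* If $N<k$, then $A^\uparrow\le W(W-1)/2$. Hence $\mathbb EA^\uparrow\le(\mathbb EW)^2/2\le\lambda\,\mathbb EB^\downarrow$. If $N\ge k$, Lemma 2.1a) permits a wake-up only if $B^\downarrow>0$ at a recent step. In that case $\mathbb EA^\uparrow\le\lambda$.

*ii) Creation of vacancies.* Fix $\min(N,k)$ active sensors. Then $B^\uparrow$ is at most the number of these that go to sleep, so $\mathbb EB^\uparrow\le k/\nu$. By Lemma 2.1b) and (C2), $B^\uparrow=0$ unless the cluster or a neighbor had $A>0$ in a recent round.

*iii) Removal of surplus.* We claim that
$$\mathbb EA^\downarrow(t)\ge\frac{\beta}{2\nu}\Big(A(t)-\sum_{r=t-\tau+1}^{t-1}A^\uparrow(r)\Big).\tag{2}$$
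If $N\le k$ in a recent round, the bracket is nonpositive. Otherwise the cluster was crowded in all recent rounds, and every recent wake-up is counted in $A^\uparrow$. The bracket is then at most the number of sensors active in all those rounds. Now use Lemma 2.1c) and $A^\downarrow\ge\min(S,A)$. This argument holds for every $\lambda$.

*iv) Removal of vacancies.* Suppose that $B(t)>0$, that $B^\uparrow=0$ at all recent steps, and that no neighbor had $A>0$ in a recent round. Then the cluster was short in all recent rounds, and none of its sensors went to sleep between them. At least $m-k+1\ge m/k$ sensors therefore have $u_i\ge\beta/2$. Hence $\mathbb EB^\downarrow\ge\beta\lambda/(4k)$.

Let $n=mL$ and $\delta=\kappa/H\le1/\tau$. For a finite horizon $t^*$, write
$$[Z]=\sum_{0\le t<t^*}(1+\delta)^t\,\mathbb E\sum_zZ_z(t).$$
A shift of at most $\tau$ rounds changes a weight by a factor of at most $e$, and the first $\tau$ rounds contribute $O(n)$. Since $B\le k$, the four estimates give
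$$[A^\uparrow]\le C\lambda[B^\downarrow]+Cn,\qquad [B^\uparrow]\le C[A]/\nu+Cn,\tag{3}$$
$$[A]\le C\big(\nu[A^\downarrow]+[A^\uparrow]+n\big),\qquad [B]\le C\big([B^\downarrow]/\lambda+[B^\uparrow]+[A]+n\big).\tag{4}$$
Summation by parts gives
$$[A^\downarrow]\le n+[A^\uparrow]+\delta[A],\qquad [B^\downarrow]\le n+[B^\uparrow]+\delta[B].\tag{5}$$

Put $U=n+[A^\uparrow]$ and choose $\kappa$ small. Both $\delta\nu$ and $\delta/\lambda$ are at most $\kappa$. From (3)–(5) we obtain, in turn, $[A]\le C\nu U$, $[B^\uparrow]\le CU$ and $[B^\downarrow]\le CU$. The first inequality in (3) now reads $U\le C\lambda U+Cn$. For small $\lambda_0$, this gives $U\le Cn$, and hence $[A]+[B]\le CHn$.

Let $t^*\to\infty$. The probability that some round from $t$ on is not an equilibrium is at most $CHn(1+\delta)^{-t}$. If all those rounds are equilibria, then $T\le t+\tau$ by Lemma 2.1. Summing this tail bound proves the theorem. ∎

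### B. Dense Clusters

A *single dropout* is the following initial condition. The network plays a fixed pure equilibrium in all negative rounds and has the regrets generated by that history. At step $-1$, one active sensor is forced to sleep. From round $0$ on, all sensors follow Algorithm 2.1.

**Theorem 3.2:** Let the cluster graph be the torus $(\mathbb Z/s\mathbb Z)^d$, so that $L=s^d$. Assume (C1)–(C3) with $D=2d$, and let $\nu=\mu$. For every $\varepsilon\in(0,1]$ and $\alpha\in(0,1)$, there are constants $\lambda_1,\mu_0,s_0$, independent of $m,\mu,s$, with the following property. If
$$\mu\ge\mu_0,\qquad m\ge\lambda_1\mu,\qquad s\ge s_0,$$
then after a single dropout, with probability at least $1-\alpha$, both of the following hold.

1) $T\ge\mu e^{s}$.

2) Let $\ell=\Theta(\mu\ln\lambda)$ be as in (6) below. For every integer $j\in[s,e^s]$, the number of active sensors, averaged over the rounds in $(j\ell,(j+1)\ell]$, is at least $\kappa s\sqrt\lambda$.

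*Interpretation of Theorem 3.2:* On a ring, $s=L$. With Proposition 2.2, part 1 gives $\mathbb ET=e^{\Theta(L)}$ for fixed $m$ and $\mu$, although the number of sensors affecting any one utility does not grow with $L$. Part 2 gives $\kappa\sqrt\lambda$ active sensors per cluster, against at most $k+k/\beta$ in any correlated equilibrium.

There is no conflict with the small step size limit in [1], because $\lambda_1$ depends on $\varepsilon$. The theorem shows that, for inertia at least $\mu_0$, no fixed tuning serves all densities.

## IV. PROPAGATION OF SURGES

This section proves Theorem 3.2. Put
$$h=\lceil\mu\ln\lambda/40\rceil,\quad K=\lceil200/\beta\rceil,\quad M=2K+9,\quad R=2M,\quad \ell=2Mh.\tag{6}$$
We take $s\ge2R$, and $\lambda,\mu$ large enough that $\sqrt\lambda\ge\theta$ and $h\ge\tau$. The dropout occurs in cluster $0$.

### A. Good Sites

The regret of a hypothetical sensor of $z$ that never wakes is
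$$X_z(t)=\varepsilon\sum_{r\le t}(1-\varepsilon)^{t-r}g\big(N_z(r),Y_z(r),\xi_z(r)\big).$$
As in Lemma 2.1, $X_z(t)>0$ if $z$ is short in all recent rounds, and $X_z(t)<0$ if it is short in none.

**Definition 4.1:** Round $t$ is *low* for $z$ if $N_z(t)<\theta$. It is a *trigger* if $z$ is short and $X_z(t)>0$. A trigger is a *surge* if $N_z\ge\sqrt\lambda$ throughout $(t,t+4h]$.

**Definition 4.2:** A *site* is a pair $(z,j)$ of a cluster and a level $j\ge0$. Let $J_j=[j\ell-1,(j+1)\ell+Mh]$. The site is *good* if the following hold, and *bad* otherwise.

- **(G1)** Every cluster within distance $R+1$ of $z$ is *orderly*. This means that (a) it is not short during $[j\ell-1-\tau,j\ell-1]$; (b) each of its triggers in $J_j$ is a surge; and (c) it has no wake-up at a step $t\in J_j$ if round $t$ is low and is not a trigger.
- **(G2)** No two adjacent clusters within distance $R$ of $z$ are short in rounds of $J_j$ that are at most $\tau$ apart.
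- **(G3)** During $J_j$, no cluster within distance $R$ of $z$ is crowded for $(K+2)h$ consecutive rounds, or both crowded and low for $3h$ consecutive rounds.

The site is *occupied* if $z$ has a surge at a round in $[j\ell,j\ell+Mh]$.

The next estimate is proved in the Appendix.

**Proposition 4.1:** For every $\rho>0$, there are $\lambda_1,\mu_0$ such that, if $\lambda\ge\lambda_1$ and $\mu\ge\mu_0$, every finite set $\mathcal S$ of sites satisfies
$$\mathbb P(\text{all sites of }\mathcal S\text{ are bad})\le\rho^{|\mathcal S|}.$$

### B. Transmission Between Clusters

**Lemma 4.2:** If $(0,0)$ is good, it is occupied. If $(z,j)$ is good and occupied, there are occupied sites $(z+o,j+1)$ and $(z+o',j+1)$ with $|o|_1,|o'|_1\le R$, $o_1\ge1$ and $o'_1\le-1$.

*Proof:* Cluster $0$ is short in round $0$. By (G2) and (G1c), its neighbors have no wake-ups at steps $0,\dots,\tau$. By (G1c), cluster $0$ therefore stays short until its first trigger, which occurs within $\tau$ rounds. This proves the first claim.

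For the second claim, suppose that a cluster $x$ has a surge at a round $t\in[j\ell,(j+1)\ell]$. Let $y$ be adjacent to $x$, with $y$ and all its neighbors within distance $R$ of $z$. We show that
$$y\text{, or a neighbor of }y\text{ other than }x\text{, has a surge in }[t+4h,\,t+Mh].\tag{7}$$

Since $x$ is short at $t$, that round is low for $y$. By (G2), $y$ is not short at $t$. During $(t,t+4h]$, the quota of $y$ is zero. So $y$ has no trigger in $[t,t+4h]$, and its count cannot increase there. During $(t,t+4h]$ it is crowded and low as long as it has an active sensor. By (G3), $N_y(t+4h)=0$.

Suppose that (7) fails. Then none of the clusters named in (7) has a trigger in that interval, so $N_y$ stays zero. By (G3), each neighbor of $y$ other than $x$ has at most $k$ active sensors in some round of $[t+4h,t+(K+6)h]$. By (G1c), this remains true until $t+Mh$.

Also by (G3), $N_x(r)\le k$ for some $r\in[t+(K+6)h,t+(2K+8)h]$. Thus $Y_y(r)\le Dk$, and $y$ is short at $r$. By (G2) and (G1c), $x$ has no wake-up at steps $r,\dots,r+\tau$. So $y$ is short for $\tau$ consecutive rounds and has a trigger. This contradiction proves (7).

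Start from the surge of $z$ and apply (7) repeatedly with $y=x+(1,0,\dots,0)$. Stop at the first surge at or after round $(j+1)\ell$. This takes between $1$ and $M$ moves. Each move has length at most $2$ and increases the first coordinate. The final surge occurs by round $(j+1)\ell+Mh$, which gives $o$. The opposite direction gives $o'$. ∎

### C. Proof of Theorem 3.2

Extend the labels "good" and "occupied" periodically to $\mathbb Z^d\times\{0,1,\dots\}$. A *walk* is a sequence of sites in which each move changes the level by at most $1$ and the position by at most $2R$. Let $Q$ be the number of possible moves. Put $b=2R+1$ and $n_0=\lfloor s/(2R)\rfloor\ge s/(4R)$. In a walk with at most $n_0$ terms, distinct sites remain distinct on the torus.

Call a walk with $n$ terms *faulty* if it contains at least $n/(4b)$ distinct bad sites. Let $\mathcal E$ be the event that

- no walk from $(0,0)$ with at most $n_0$ terms is faulty, and
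- no walk with $n_0$ terms and levels at most $e^s+1$ is faulty.

By Proposition 4.1 and a union bound, with $\gamma=2Q\rho^{1/(4b)}$,
$$\mathbb P(\mathcal E^c)\le\sum_{n\ge1}\gamma^n+s^d(e^s+2)\gamma^{n_0}.$$
Choose $\rho$ so that this is at most $\alpha$ for all $s\ge2R$. Assume $\mathcal E$ from now on. In particular, $(0,0)$ is good and occupied.

Fix an integer $j\in[s,e^s+1]$, and consider the occupied sites of level at most $j$. Call such a site a *sink* if it is bad or has level $j$. Every other such site $w$ has occupied successors $w_+$ and $w_-$, given by $o$ and $o'$ in Lemma 4.2. Let $\pi_+(w)$ be the sink reached by always following $+$ successors, and define $\pi_-(w)$ likewise. For a sink, $\pi_\pm(w)=w$.

For each nonsink $w$, draw a *link* from $\pi_-(w_+)$ to $\pi_+(w_-)$. For every $w$, a path of links leads from $\pi_+(w)$ to $\pi_-(w)$. This is trivial for sinks. For other sites it follows by downward induction on the level, since
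$$\pi_+(w)=\pi_+(w_+)\rightsquigarrow\pi_-(w_+)\to\pi_+(w_-)\rightsquigarrow\pi_-(w_-)=\pi_-(w).$$
Take a shortest such path for $w=(0,0)$. If it has $a$ links, it visits $a+1$ distinct sinks.

We turn this path into a closed walk. Go from $(0,0)$ to $\pi_+(0,0)$ along $+$ successors. Traverse each link by going backward from $\pi_-(w_+)$ to $w_+$, jumping to $w_-$, and going forward to $\pi_+(w_-)$. Finally, go backward from $\pi_-(0,0)$ to $(0,0)$.

Each of the $a$ jumps decreases the first coordinate by at most $2R$. Every other move increases it by at least $1$. Since the walk is closed, it has at most $ba$ moves. If it has $n$ terms, it therefore contains at least $n/b$ distinct sinks.

If $n\le n_0$, the walk cannot reach level $j$. All its sinks are then bad, contrary to $\mathcal E$. Hence $n>n_0$, and the walk is covered by at most $2n/n_0$ subwalks with $n_0$ terms each. One of them contains at least $n_0/(2b)$ distinct sinks, of which fewer than $n_0/(4b)$ are bad. The others have level $j$ and are distinct on the torus.

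Thus at least $\kappa s$ clusters have a surge in $[j\ell,j\ell+Mh]$. Taking $j=\lceil e^s\rceil$ proves part 1. Each surge contributes at least $4h\sqrt\lambda$ active sensor-rounds to $(j\ell,(j+1)\ell]$. Since $\ell=2Mh$, part 2 follows. ∎

## V. CONCLUSION

For weakly coupled clusters on a ring or toroidal grid, and for large inertia, regret tracking tolerates a cluster size proportional to the inertia and no more. Above that size, one dropout is likely to cause an exponentially long disturbance. Scaling the wake-up probability by the cluster size prevents this.

We have not optimized the constants or shown that a single sharp threshold lies between $\lambda_0$ and $\lambda_1$. For $d\ge2$, a gap remains between the lower bound $e^{s}$ and the upper bound $e^{O(s^d)}$. Small inertia, unequal sensors within a cluster, and errors in the estimated activity counts are not covered by Theorem 3.2.

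## APPENDIX
## PROOF OF PROPOSITION 4.1

Fix a cluster $z$. Its *patch* is the ball of radius $R+2$. Clusters within distance $R+1$ of $z$ are *inner*. Until the last paragraph, we study the patch alone. The counts of adjacent outside clusters in round $t+1$ are supplied by an arbitrary *policy*, which sees the history of the patch through round $t$. All estimates are uniform over policies, and $\lambda,\mu$ are assumed large.

Within a step, reveal all wake-ups first. Then reveal the coins of the previously active sensors one at a time. Call a sleep *low* if it leaves the running count of its cluster below $\theta$. Only the last $\theta$ sensors examined in a cluster can make a low sleep, and each does so with conditional probability at most $1/\mu$.

Without a low sleep, $\min(N,\theta)$ cannot decrease. Hence an inner cluster can become short, or stop being crowded, only at a step with a low sleep in that cluster or in a neighbor.

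### A. Estimates for One Cluster

Fix an inner cluster and drop its index. Let $\phi(n)=1/((n+1)(n+2))$, and define
$$\Lambda(t)=\sum_{i\text{ asleep}}|u_i(t)-X(t)|,\qquad \Theta(t)=\Lambda(t)\phi(N(t)),$$
$$\Delta(t)=\frac1{N(t+1)+1}-\frac1{N(t)+W(t)+1}\in[0,1].$$

**Lemma A.1:** For $r,t\ge0$,
$$\mathbb P(\text{short at }r+t\mid\mathcal F_r)\le C(\mu^{-1}+2^{-t}),\tag{8}$$
$$\mathbb E[N(r+t)\mid\mathcal F_r]\le CN(r)e^{-\beta t/(2\mu)}+C\lambda,\tag{9}$$
$$\mathbb E[\Theta(t+1)\mid\mathcal F_t]\le(1-\varepsilon/2)\Theta(t)+8\,\mathbb E[\Delta(t)\mid\mathcal F_t].\tag{10}$$

*Proof:* A run of short rounds begins at a given step with conditional probability at most $(D+1)\theta/\mu$. Once it has lasted $\tau$ rounds, at least $m-k\tau$ sensors have been asleep in all recent rounds. The expected number of wake-ups is then at least $\beta\lambda/4$. So each further step ends the run with probability at least $1/2$. Summing over the start of the run gives (8).

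By Lemma 2.1a) and (8), the expected number of wake-ups at step $r+t$ is at most $C\lambda(\mu^{-1}+2^{-t})$. Put $\bar A_t=\mathbb E[A(r+t)\mid\mathcal F_r]$. For $t\le\tau$, we have $\bar A_t\le\bar A_0+\tau\lambda$. For $t\ge\tau$, (2) gives
$$\bar A_{t+1}\le\big(1-\beta/(2\mu)\big)\bar A_t+C\lambda(\mu^{-1}+2^{-t}).$$
This proves (9).

For a sensor asleep in round $t+1$, the difference $u_i-X$ is multiplied by $1-\varepsilon$. Thus $\Lambda(t+1)\le(1-\varepsilon)\Lambda(t)+2S$. If $Z$ is binomial with parameters $n$ and $1-1/\mu$, then
$$\mathbb E\phi(Z)\le(1-1/\mu)^{-2}\phi(n).\tag{11}$$
For large $\mu$, the term $(1-\varepsilon)\Lambda(t)$ therefore contributes at most $(1-\varepsilon/2)\Theta(t)$ to (10).

For the term $2S$, condition also on $\hat N=N(t)+W$, which we may assume positive. Condition on each sensor's sleep in turn, and apply (11) to the other $\hat N-1$ sensors. This gives
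$$\mathbb E[S\phi(\hat N-S)]\le\frac{4\,\mathbb ES}{\hat N(\hat N+1)}\le4\,\mathbb E\Delta(t),$$
which proves (10). ∎

### B. Estimate for One Site

Put $r_0=-1$, and $r_j=(j-1)\ell$ for $j\ge1$. Let $\Psi_j=\lambda^{-2}\sum_{x\text{ inner}}N_x(r_j)$.

**Lemma A.2:** Fix $p\in(0,1/4)$. For all sufficiently large $\lambda$ and $\mu$, we have $\Psi_0\le p^2$ and, for $j'>j\ge0$,
$$\mathbb E[\Psi_{j'}\mid\mathcal F_{r_j}]\le p^2(1+\Psi_j),\qquad \mathbb P((z,j)\text{ bad}\mid\mathcal F_{r_j})\le p^2+\Psi_j.$$

*Proof:* The claims about $\Psi$ follow from (9), since all counts are at most $k$ in rounds $-1$ and $0$, and $e^{-\beta\ell/(2\mu)}\le\lambda^{-10}$.

For the last claim, first let $j\ge1$. Condition on $\mathcal F_{r_j}$ and write $J_j=[t_0,t_1]$. A patch has at most $C$ clusters, so we may treat them one at a time.

*1) Condition (G1).* By (8), part (a) fails with probability at most $C/\mu$. If it fails, set $\zeta=t_0$. Otherwise, let $\zeta$ be the first round in which a violation of (b) or (c) is visible, capped at $t_1+1$. This is a stopping time. The first violation, if any, comes from a trigger or step before $\zeta$.

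Triggers in $[t_0,\zeta)$ are more than $4h$ apart, so there are at most $C$ of them. A wake-up at a step $t<\zeta-1$ is preceded by a recent short round. The first wake-up from that round on occurs in a low round, and hence at a trigger. So at most $C$ steps in $[t_0,\zeta)$ contain a wake-up. Since
$$\Delta(t)\le\frac1{N(t+1)+1}-\frac1{N(t)+1}+\mathbf 1\{W(t)>0\},$$
we get $\sum_{t_0\le t<\zeta}\Delta(t)\le C$.

We always have $\Theta\le m$, so (10) gives
$$\mathbb E\Theta(t_0)\le m(1-\varepsilon/2)^{\ell-1}+16/\varepsilon\le C.$$
Summing (10) up to $\zeta$ then gives $\mathbb E\sum_{t_0\le t<\zeta}\Theta(t)\le C$. Consequently,
$$\mathbb E\sum_{t_0\le t<\zeta,\ t\text{ low}}\Lambda(t)\le C.\tag{12}$$

Consider a low round $t\in[t_0,\zeta)$ that is not a trigger. We claim that $X(t)\le0$. Otherwise $t$ is not short, and the last short round before $t$ is recent and also has $X>0$. That round is a trigger in $J_j$, so a violation of (b) is visible at $t$, a contradiction. A wake-up at step $t$ therefore has conditional probability at most $\Lambda(t)/\mu$. By (12), the first violation is of type (c) with probability at most $C/\mu$.

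Next consider type (b). By (C3) and (8), the probability that some short round of $J_j$ has $0<X<\lambda^{-1/4}$ is at most $C\lambda^{-1/4}\ln\lambda$. By (12), the probability that a trigger in $[t_0,\zeta)$ has $\Lambda>\mu$ is at most $C/\mu$. At every other trigger, the expected number of wake-ups is at least
$$\big((m-k)\lambda^{-1/4}-\mu\big)/\mu\ge\lambda^{3/4}/4.$$
A sensor that wakes stays active for $4h$ rounds if its next $4h$ coins are all at least $1/\mu$. This has probability at least $\lambda^{-1/8}$. The number of such sensors is a sum of independent indicators with mean at least $\lambda^{5/8}/4$. By Chebyshev's inequality, it is below $\sqrt\lambda$ with probability at most $C\lambda^{-5/8}$. There are at most $C$ triggers to consider. Thus (G1) fails with probability at most $C(\mu^{-1}+\lambda^{-1/4}\ln\lambda)$.

*2) Condition (G2).* Suppose that (G1) holds and that adjacent clusters $x,y$ violate (G2). Let $V$ consist of $x$, $y$ and their neighbors, all of which are inner. We show that $V$ has two low sleeps at most $2\tau$ steps apart, the later one in $J_j$.

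In an orderly cluster, a run of short rounds has at most $\tau$ rounds in $J_j$. The two runs in question therefore begin at steps of $J_j$ that are at most $2\tau$ apart. Each beginning requires a low sleep. If these sleeps can be chosen distinct, we are done.

Otherwise both runs begin at one step $t$, which contains exactly one low sleep in $V$. The torus has no triangles, so this sleep is in $x$ or $y$, say $x$. At this step the quota of $x$ does not increase, and $\min(N_x,\theta)$ falls by at most one. Since $x$ is short at $t+1$, it was not crowded at $t$. By Lemma 2.1b), it was crowded in a recent round. The end of that crowding required an earlier low sleep in $V$, as claimed.

An orderly cluster has at most $\theta$ low sleeps between consecutive surges, and likewise before the first and after the last. So $V$ has at most $C$ low sleeps in $J_j$. The probability that one of the first $C$ is followed by another within $2\tau$ steps is $O(1/\mu)$. So is the probability of a low sleep in the $2\tau$ steps before $t_0$. Hence (G1) holds and (G2) fails with probability at most $C/\mu$.

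*3) Condition (G3).* If a cluster is crowded throughout $[t-\tau,t+n]$, it has no wake-ups at steps $t,\dots,t+n-1$. Some sensor active at $t$ must therefore stay active until $t+n$. By Lemma 2.1c), the probability of this given $\mathcal F_t$ is at most
$$N(t)\big(1-\beta/(2\mu)\big)^{n-\tau}.$$
A violation of (G3) yields such an interval with $t$ a multiple of $h$, and with either $n=Kh$, or $n=h$ and $N(t)<\theta$. There are at most $C$ such $t$ in $J_j$. By (9), (G3) fails with probability at most
$$C\lambda^{-\beta/80}+C\lambda^{-5/2}(\lambda^2\Psi_j+\lambda).$$
The three estimates prove the claim for $j\ge1$.

For $j=0$, part (a) of (G1) holds surely, $\Theta(0)\le1$, and no sleep precedes the dropout. Apply Lemma A.1 from round $0$ on, and count the forced sleep as the first low sleep. It makes only its own cluster short, so it cannot begin both runs in part 2. The same estimates follow. ∎

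### C. Estimate for Many Sites

Whether $(z,j)$ is bad is determined by round $r_{j+3}$. For $j'\ge j+3$, Lemma A.2 gives
$$\mathbb E\big[\mathbf 1\{(z,j)\text{ bad}\}(1+\Psi_{j'}/p)\mid\mathcal F_{r_j}\big]\le p^2+\Psi_j+p(1+\Psi_j)\le2p(1+\Psi_j/p).$$
Also $\mathbb E\Psi_j\le p$ for every $j$. Take $a\ge1$ levels that are pairwise at least $3$ apart. By iteration, the corresponding sites at $z$ are all bad with probability at most $2(2p)^a\le(4p)^a$, under every policy.

Return now to the whole network. A finite set $\mathcal S$ of sites has a subset $\mathcal S'$ of size at least $|\mathcal S|/C$ whose levels are congruent modulo $3$ and whose distinct positions are at least $2R+6$ apart. The patches of these positions are disjoint and nonadjacent. For each such position $z$, let $F_z(t)$ be the largest probability, over policies and given the history of its patch through round $t$, that all sites of $\mathcal S'$ at $z$ are bad. This is defined by backward induction over a finite horizon with finitely many possible inputs. Condition on $\mathcal F_t$ and on the round $t+1$ counts of all clusters outside the patches. The patches then evolve independently for one step, and each $F_z(t+1)$ has mean at most $F_z(t)$. Hence $\prod_zF_z(t)$ is a supermartingale, and
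$$\mathbb P(\text{all sites of }\mathcal S\text{ are bad})\le(4p)^{|\mathcal S'|}\le(4p)^{|\mathcal S|/C}.$$
Choosing $p$ small proves Proposition 4.1. ∎
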